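\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Weakest Rejection:\\ A Direct Proof That Randomization Tests\\ Are Valid under Bounded Null Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Caughey, Dafoe, and Miratrix proved that a randomization test with an effect-increasing statistic keeps its level when the hypothesized treatment effects are only upper bounds on the true ones. Existing proofs construct a second, infeasible test, compare the two tests, and appeal to the validity of the second. We give a direct proof. Among the assignments that lead to rejection, take one with the smallest observed statistic. Its $p$-value counts every rejecting assignment, so the probability of rejection is at most $\alpha$. The argument covers every assignment mechanism and every vector of bounds, and it allows ties. It relies on no earlier result, not even the validity of Fisher's test under the sharp null.
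\end{abstract}

\section{Motivation}

Randomization inference, which goes back to \citet{Fisher35}, judges an observed statistic against the values it would have taken under other treatment assignments. Computing those values requires a \emph{sharp} null hypothesis, which specifies the effect on every unit. Researchers seldom believe such a hypothesis, and so it matters whether rejecting it tells them anything more.

\citet{CDM17}, hereafter CDM, showed that it often does. Suppose that the statistic is \emph{effect-increasing}: it cannot fall when treated outcomes rise or control outcomes fall. Their main result, Proposition~1, says that the test of $\tau_i=\tau_i^0\ \forall i$ is then valid for the \emph{bounded} null $\tau_i\le\tau_i^0\ \forall i$. Confidence intervals for the largest individual effect follow from it.

We prove this result, in its full generality, by examining the $p$-value at a single well-chosen assignment. Earlier proofs are already short, so the saving is modest when counted in lines. The gain is that their auxiliary test disappears, together with the two facts that had to be established about it.

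We first review the existing argument and illustrate ours in a four-unit experiment. We then state the result formally, followed by its consequences for confidence intervals and for familiar statistics. Proofs are in the appendix. The main one, Appendix~\ref{app:main}, needs only the definitions in Section~\ref{sec:formal}.

\section{Current Proofs of Validity under the Bounded Null}

CDM's proof (their Appendix A.2) uses the $p$-value that an analyst could compute if every potential outcome were known. It has three steps.
\begin{enumerate}
\item Order the true and imputed potential-outcome schedules, and deduce that imputation can only increase the statistic.
\item Conclude that the reported $p$-value is at least the infeasible one.
\item Invoke the validity of the infeasible $p$-value.
\end{enumerate}
Step 3 is the classical theorem for sharp nulls, which CDM take as known. It is usually proved by sorting the assignments by their statistics, noting that the $p$-values are then in order too, and summing probabilities up to the last rejection. \citet[Lemma 3]{Harrison12} gives a concise version for unequal probabilities.

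Later work keeps this plan. \citet[Theorem 1(a)]{CDLM23} apply it to statistics of adjusted outcomes, with a different infeasible tail probability for each of two classes of statistics. The extensions of \citet{LSZ26} and \citet{Chen26} to other designs start from the same comparison. The most economical complete account we know is that of \citet[Section 3.1]{BCK26}, who prove an analogous statement for equally likely assignments. They too define an infeasible test, prove it valid by sorting, and show that it rejects whenever the feasible test does.

Our proof owes something to both sources. The inequality in step 1 is CDM's, and they credit the term ``effect-increasing'' to \citet{Rosenbaum02}. Looking at the least extreme rejection is the classical device behind step 3. Our contribution is to observe that this device works directly on the test the analyst runs, even though its $p$-values are \emph{not} ordered by the statistic. One choice of a minimum then replaces steps 2 and 3. We have not seen the result proved in this way.

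\section{Intuition for the Direct Argument}

Consider four units, one of which is chosen for treatment uniformly at random. Their outcomes are $(30,6,3,0)$ under control and $(0,6,3,0)$ under treatment, so no effect is positive. The analyst tests the null of no effects using the difference of means. Her $p$-value counts an alternative assignment whenever the unit it treats has an observed outcome at least as large as that of the unit actually treated. Table~\ref{tab:ex} lists the four analyses she might conduct.

\begin{table}[ht]
\centering
\begin{tabular}{ccrlc}
\hline
Unit treated & Observed outcomes & Statistic & Assignments counted & $p$-value\\
\hline
1 & $(0,6,3,0)$  & $-3$  & 1, 2, 3, 4 & $1$\\
2 & $(30,6,3,0)$ & $-5$  & 1, 2       & $1/2$\\
3 & $(30,6,3,0)$ & $-9$  & 1, 2, 3    & $3/4$\\
4 & $(30,6,3,0)$ & $-13$ & 1, 2, 3, 4 & $1$\\
\hline
\end{tabular}
\caption{The four possible realizations of the experiment.}
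\label{tab:ex}
\end{table}

At the illustrative level $\alpha=3/4$, she rejects in rows 2 and 3. She does not reject in row 1, which has the largest statistic. The rejection region is therefore not a tail of the statistic's distribution, as it would be under a sharp null.

This causes no difficulty. Take the \emph{weakest rejection}, meaning the rejecting row with the smallest statistic, here row 3. Every other rejecting assignment has a true statistic at least as large, and imputing from row 3 can only make it look larger. The $p$-value in row 3 thus counts the entire rejection region. Because row 3 rejects, everything it counts has total probability at most $\alpha$.

\section{Formal Statement of Validity under the Bounded Null}
\label{sec:formal}

There are $n$ units with fixed potential-outcome vectors $Y(0),Y(1)\in\mathbb R^n$ and effects $\tau=Y(1)-Y(0)$. The assignment $W$ has an arbitrary known distribution $\pi$ with support $\Omega\subseteq\{0,1\}^n$. Inequalities between vectors are coordinatewise, as is the product $\circ$. Assignment $w$ reveals the outcomes $y^w=Y(0)+w\circ\tau$, so for any two assignments $u$ and $w$,
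\begin{equation}\label{eq:true}
y^w=y^u+(w-u)\circ\tau .
\end{equation}

An analyst who draws $u$ and tests the sharp null $\tau=\tau^0$ imputes the outcomes under $w$ by putting $\tau^0$ in place of $\tau$ in \eqref{eq:true}. That is, she adds $\tau_i^0$ for units moved into treatment and subtracts it for units moved out. Given a real-valued statistic $T(w,y)$, her $p$-value is
\begin{equation}\label{eq:p}
p_{\tau^0}(u)=\pi\bigl\{w\in\Omega:\ T\bigl(w,\,y^u+(w-u)\circ\tau^0\bigr)\ge T(u,y^u)\bigr\}.
\end{equation}

\paragraph{Definition: Effect-Increasing (EI).}
The statistic $T$ is \emph{effect-increasing} if, for every $w\in\Omega$, we have $T(w,y')\ge T(w,y)$ whenever $y_i'\ge y_i$ for all $i$ with $w_i=1$ and $y_i'\le y_i$ for all $i$ with $w_i=0$.\footnote{CDM phrase this in terms of two schedules, the second with weakly higher treated and weakly lower control potential outcomes. The definitions are equivalent. Under $w$, two such schedules reveal a pair $y,y'$ as above. Conversely, any such pair is revealed by the schedules $(Y(0),Y(1))=(y,y)$ and $(\min(y,y'),\max(y,y'))$.}

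\begin{proposition}[CDM]\label{prop:main}
Let $T$ be effect-increasing and let $\tau^0\in\mathbb R^n$. If $\tau\le\tau^0$, then
\[
\Pr\{p_{\tau^0}(W)\le\alpha\}\le\alpha\qquad\text{for every }\alpha\in[0,1].
\]
\end{proposition}

For the proof, see Appendix~\ref{app:main}.\footnote{The display in CDM's Proposition 1 has a middle expression that, read literally, is the mean of the $p$-value. We state the bound on the rejection probability, which is what their text asserts and their appendix proves.} The opposite null, $\tau\ge\tau^0$, is tested by reversing the inequality in \eqref{eq:p}. Validity in that case is Proposition~\ref{prop:main} applied to the outcomes $-Y$, the bound $-\tau^0$, and the EI statistic $-T(w,-y)$. Appendix~\ref{app:adjusted} shows that the same argument gives both cases of the later validity theorem of \citet{CDLM23}.

\section{Confidence Intervals for the Largest Effect}

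Write $p_c$ for the $p$-value when every coordinate of $\tau^0$ equals $c$, and let $\mathrm{CI}=\{c\in\mathbb R:p_c(W)>\alpha\}$ be the usual confidence set for a constant effect. CDM's reinterpretation of this set follows at once (Appendix~\ref{app:ci}).

\begin{corollary}[CDM]\label{cor:ci}
If $T$ is effect-increasing, then for all potential outcomes,
\[
\Pr\{\textstyle\max_i\tau_i\in\mathrm{CI}\}\ge1-\alpha .
\]
Moreover, whenever $\mathrm{CI}$ contains a number, it contains every larger number.
\end{corollary}

Thus $\inf\mathrm{CI}$ is a lower confidence bound for the maximum effect, however heterogeneous the effects are. Changing signs gives an upper bound for the minimum effect. On the monotonicity of $p_c$ that underlies the second assertion, see also \citet[Theorem 1]{LDXL21}.

\section{Examples of Effect-Increasing Statistics}

For completeness, we recall the two families to which CDM apply their result. The following lemma is known and plays no part in the proof of Proposition~\ref{prop:main}.

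\begin{lemma}\label{lem:ei}
Let $Q$ be non-decreasing and let $a(w),b(w)\ge0$. Then
\[
T(w,y)=a(w)\sum_i w_iQ(y_i)-b(w)\sum_i(1-w_i)Q(y_i)
\]
is effect-increasing. It remains so if each $y_i$ is replaced by its rank, with ties broken by an ordering of the units that does not depend on $y$.
\end{lemma}

These families include the difference of means and the Wilcoxon and Stephenson rank sums. Appendix~\ref{app:ei} gives the proof and covers the conventions for ties used by CDM.

\section{Conclusion}

Under a bounded null, a randomization test with an effect-increasing statistic has a simple property: the $p$-value at its weakest rejection counts the whole rejection region. This property yields CDM's theorem directly. When $\tau=\tau^0$, the first inequality in \eqref{eq:chain} below is an equality for any statistic, and the argument becomes a proof of Fisher's classical result. Validity under the bounded null therefore costs just one sign check more than validity under the sharp null.

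\begin{thebibliography}{9}

\bibitem[Bugni et~al.(2026)]{BCK26}
F.~A. Bugni, I.~A. Canay, and D.~Kim.
Permutation tests for compatibility. arXiv:2612.27481, 2026.

\bibitem[Caughey et~al.(2017)]{CDM17}
D.~Caughey, A.~Dafoe, and L.~Miratrix.
Beyond the sharp null: Randomization inference, bounded null hypotheses, and confidence intervals for maximum effects. arXiv:1709.07339, 2017.

\bibitem[Caughey et~al.(2023)]{CDLM23}
D.~Caughey, A.~Dafoe, X.~Li, and L.~Miratrix.
Randomisation inference beyond the sharp null: Bounded null hypotheses and quantiles of individual treatment effects.
\emph{Journal of the Royal Statistical Society, Series B}, 85, 2023. Numbering follows arXiv:2101.09195.

\bibitem[Chen(2026)]{Chen26}
X.~Chen.
Randomization inference on cell effects under absorbing treatment onset. arXiv:2610.02556, 2026.

\bibitem[Fisher(1935)]{Fisher35}
R.~A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, 1935.

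\bibitem[Harrison(2012)]{Harrison12}
M.~T. Harrison.
Conservative hypothesis tests and confidence intervals using importance sampling.
\emph{Biometrika}, 99, 2012. Numbering follows arXiv:1004.2910.

\bibitem[Liu et~al.(2026)]{LSZ26}
J.~Liu, A.~M. Shaikh, and L.~Zhong.
Randomization tests in randomized saturation designs. arXiv:2607.04257, 2026.

\bibitem[Luo et~al.(2021)]{LDXL21}
X.~Luo, T.~Dasgupta, M.~Xie, and R.~Liu.
Leveraging the Fisher randomization test using confidence distributions: Inference, combination and fusion learning.
\emph{Journal of the Royal Statistical Society, Series B}, 83, 2021. Numbering follows arXiv:2004.08472.

\bibitem[Rosenbaum(2002)]{Rosenbaum02}
P.~R. Rosenbaum. \emph{Observational Studies}. Springer, 2nd edition, 2002.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}

\begin{proof}
Let $R=\{w\in\Omega:p_{\tau^0}(w)\le\alpha\}$, which we may assume is nonempty. Choose $u\in R$ with the smallest value of $T(u,y^u)$. For every $w\in R$,
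\begin{equation}\label{eq:chain}
T\bigl(w,\,y^u+(w-u)\circ\tau^0\bigr)\ \ge\ T\bigl(w,\,y^u+(w-u)\circ\tau\bigr)\ =\ T(w,y^w)\ \ge\ T(u,y^u).
\end{equation}
The first inequality is the EI property, since $(w_i-u_i)(\tau_i^0-\tau_i)$ is nonnegative when $w_i=1$ and nonpositive when $w_i=0$. Hence every $w\in R$ is counted in \eqref{eq:p}, and
\[
\pi(R)\le p_{\tau^0}(u)\le\alpha. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:ci}}
\label{app:ci}

\begin{proof}
Coverage is Proposition~\ref{prop:main} with every coordinate of $\tau^0$ equal to $\max_i\tau_i$. The first inequality in \eqref{eq:chain} holds for all $u,w\in\Omega$, with any vectors $\delta\le\delta'$ in place of $\tau\le\tau^0$ and with $y^u$ held fixed. Therefore $p_\delta(u)\le p_{\delta'}(u)$, which gives the second assertion.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ei}}
\label{app:ei}

\begin{proof}
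The first claim holds term by term. For the second, fix $w$, label the units in tie-breaking order, and rank the pairs $(y_i,i)$ lexicographically. The $j$th smallest treated pair has rank
\[
r_j=j+\#\{\text{control pairs below it}\}.
\]
Raising treated outcomes cannot lower the $j$th smallest treated pair, and lowering control outcomes cannot raise any control pair. So no $r_j$ decreases, and neither does
\[
T=\{a(w)+b(w)\}\sum_j Q(r_j)-b(w)\sum_{r=1}^nQ(r).\qedhere
\]
\end{proof}

\paragraph{Ties.}
Averaging over all tie-breaking orders preserves the EI property, and with $Q(r)=r$ it gives the Wilcoxon statistic with mid-ranks \citep[Remark 3]{CDLM23}. Alternatively, break ties in favor of treated units and take $Q(r)=\binom{r-1}{s-1}$. Then $\sum_jQ(r_j)$ counts the subsets of size $s$ whose maximum is attained by a treated unit, which is CDM's Stephenson statistic for tied data.

\subsection{Statistics of Adjusted Outcomes}
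\label{app:adjusted}

\citet[Theorem 1(a)]{CDLM23} work with the adjusted outcomes $x^u=y^u-u\circ\tau^0$ and the $p$-value $\pi\{w:t(w,x^u)\ge t(u,x^u)\}$. They prove it valid under $\tau\le\tau^0$ in two cases.

In the first, $t$ is effect-increasing. This is Proposition~\ref{prop:main} for the EI statistic $T(w,y)=t(w,y-w\circ\tau^0)$.

In the second, $t$ is \emph{differential increasing}: for all $u,w\in\Omega$, $x\in\mathbb R^n$, and $\eta\ge0$,
\[
t(w,x+u\circ\eta)-t(w,x)\le t(u,x+u\circ\eta)-t(u,x).
\]
If the rejection region $R$ is nonempty, choose $u\in R$ to minimize $t(u,Y(0))$. Take $x=x^u$ and $\eta=\tau^0-\tau$, so that $x+u\circ\eta=Y(0)$. For every $w\in R$,
\[
t(w,x^u)-t(u,x^u)\ \ge\ t(w,Y(0))-t(u,Y(0))\ \ge\ 0 .
\]
Once again the $p$-value at $u$ counts all of $R$, and so $\pi(R)\le\alpha$.

\end{document}
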